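# The Limits of Baselines for Gradient Estimates Along a Sample Path

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far a baseline can reduce the asymptotic variance of the GPOMDP gradient estimate in a finite ergodic POMDP with discount factor $\beta$. We give a spectral lower bound that holds for every control variate depending on the current transition. It shows that a nonzero gradient can be estimated in this way with zero asymptotic variance only if $\beta$ is an eigenvalue of the transition matrix. We then determine how much is lost by the standard optimal baseline of Greensmith, Bartlett and Baxter, which minimizes a variance computed for iid data. Suppose that the scores and the return are random, and that the mixing time $\tau$ satisfies $(1-\beta)\tau\le 1/4$. Then this baseline is within a factor $1+O\big(\kappa(\beta^{-n}-1)^2/(1-\beta)\big)$ of the best one. Here $n$ is the separation time and $\kappa$ is the ratio of the largest to the mean squared score. We show that the excess is of this order in the worst case, for all $\beta\ge 11/12$, $n\ge10$ and $\kappa\ge1$. In particular, the standard optimal baseline can be exponentially worse than no baseline, even when $\tau\le4$. The same examples refute the comparison between sample paths and iid data in the conference paper of those authors, and we prove a replacement.

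## 1 Introduction, Background, and Preliminary Results

GPOMDP [2] estimates a performance gradient from one sample path, by averaging the products of scores and discounted returns. Subtracting a baseline from the return changes the variance but not the mean. Greensmith, Bartlett and Baxter [5, 6] bound the variance along the path in terms of the variance of a single term, and derive the baseline that minimizes the latter. We call this the *iid-optimal* baseline. The same recipe has since been applied to richer control variates (e.g., [17]). We ask how much variance any such method must leave, and how close the iid-optimal choice comes to the best one.

It is known that correlations between time steps matter. For episodic problems, Cheng, Yan and Boots [4] and Huang and Jiang [8] decompose the variance along a trajectory, and design control variates that use the whole trajectory. The closest work to ours is that of Keane and Gao [9] and Zhao, Zhang and Wang [18]. They derive exactly optimal episodic control variates, and give examples in which these have zero variance while the value function leaves positive variance. So without restrictions, the gap is unbounded. On the other hand, experiments often find small gains from refining the baseline [9, 14], and the best constant reward baseline tends to the average reward as $\beta\to1$ [16]. We know of no earlier bound on the gap in terms of the dynamics. The Cramér–Rao bound of [8] covers all unbiased estimates, but it vanishes when the environment is deterministic.

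Our first result (Section 2) is a lower bound on the variance in terms of the eigenvalues of the chain. It covers deterministic environments. It does not cover critics, which replace the return, or control variates that remember the whole past.

Our second result (Sections 3 and 4) is the worst-case loss of the iid-optimal baseline when $(1-\beta)\tau\le1/4$, up to a constant factor. The mixing time does not control this loss, but the separation time does. In terms of the mixing time and the number of states $|\mathcal S|$, the loss can be exponential in $(1-\beta)\tau|\mathcal S|$, and an exponent of this order suffices. Section 5 shows that Theorem 2 of [5] is false as stated, and repairs it using the separation time.

### POMDP and Policy

We use the model of [5]. The state, observation and control spaces are finite, with $|\mathcal S|\ge2$, and the reward is $r:\mathcal S\to\mathbb R$. On observing $y$, the policy picks control $u$ with probability $\mu_u(y,\theta)$. We fix $\theta\in\mathbb R^K$ and $\beta\in(0,1)$.

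**Assumption 1** *The transition matrix $P$ of the controlled state process is irreducible and aperiodic, with stationary distribution $\pi$. The process of transitions $W_t=(X_t,Y_t,U_t,X_{t+1})$, $t\in\mathbb Z$, is stationary. The scores $\psi_t=\nabla\mu_{U_t}(Y_t)/\mu_{U_t}(Y_t)$ are bounded, and have mean zero given $X_t$ and $Y_t$.*

This assumption holds throughout. We write $(i,y,u,j)$ for $W_0$, and often drop the time index $0$. For a random vector $Z$, we write $Z^2=|Z|^2$, $\|Z\|^2=\mathbb EZ^2$ and $\operatorname{Var}Z=\|Z-\mathbb EZ\|^2$. Functions on $\mathcal S$ are normed in $L^2(\pi)$, and $P$ acts on them coordinatewise. Put
$$F=\|\psi\|^2,\qquad B=\max|\psi|,\qquad \kappa=B^2/F,\qquad H_k=\beta+\dots+\beta^k .$$
For a function $\varphi$ on $\mathcal S$, let $D_t\varphi=\varphi(X_{t+1})-P\varphi(X_t)$. Then $\|D\varphi\|^2=\|\varphi\|^2-\|P\varphi\|^2$.

### GPOMDP with a Control Variate

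The return is $J_t=\sum_{k\ge0}\beta^kr(X_{t+k})$, and the value function is $J_\beta(i)=\mathbb E[J_0\mid i]$. Let $\epsilon_t=J_t-J_\beta(X_t)$ and $\delta_t=D_tJ_\beta$. The Bellman equation gives $\epsilon_t=\beta(\delta_t+\epsilon_{t+1})$. The $\delta_t$ are martingale differences, so
$$\|\epsilon\|^2=\frac{\beta^2}{1-\beta^2}\|\delta\|^2 .$$

A *control variate* is an $\mathbb R^K$-valued function $c$ of one transition, with $\mathbb E[c(W_0)\mid i]=0$. A baseline $A$ corresponds to $c=\psi A(y)$, and we then write $A$ in place of $c$. Per-coordinate, state-dependent and centered action-dependent baselines are also control variates. The estimate
$$\Delta_T(c)=\frac1T\sum_{t=0}^{T-1}\big(\psi_tJ_{t+1}-c(W_t)\big)$$
has mean $\nabla_\beta\eta=\mathbb E[\psi J_\beta(j)]$. Its asymptotic variance and its iid variance are
$$V(c)=\lim_{T\to\infty}T\operatorname{Var}\Delta_T(c),\qquad \sigma^2(c)=\operatorname{Var}\big(\psi J_\beta(j)-c\big).$$
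In [5] the returns are cut off at time $2T$. This moves $\Delta_T$ by at most $B\beta^T\max|r|/(1-\beta)$, and so does not affect $V$.

Let $\mathcal C$ be a linear space of control variates, and let $c^*$ minimize $\sigma^2$ over $\mathcal C$. The loss that we study is
$$\mathcal R=\frac{V(c^*)}{\min_{c\in\mathcal C}V(c)} .$$
When $\mathcal C$ consists of all baselines, $c^*$ is the baseline of [5, Theorem 4],
$$A^*(y)=\mathbb E[\psi^2J_\beta(j)\mid y]\,/\,\mathbb E[\psi^2\mid y].$$

### Dependent Samples

Define
$$\bar d(t)=\tfrac12\max_{i,k}\sum_j|P^t_{ij}-P^t_{kj}|,\qquad s(t)=1-\min_{i,j}P^t_{ij}/\pi_j .$$
The mixing time of [5] is $\tau=\min\{t>1:\bar d(t)\le1/(2e)\}$. The *separation time* [1] is $n=\min\{t:s(t)\le1/2\}$. Both $\bar d$ and $s$ are nonincreasing and submultiplicative [10].

Let $\Pi$ be the matrix with all rows equal to $\pi'$. Below, $\|P^t\|$ is the operator norm on mean-zero functions, and $\lambda$ ranges over the eigenvalues of $P$ other than $1$, with multiplicity. The next lemma collects standard facts.

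**Lemma 1** *(a) We have $\|P^t\|\le\min\{1,2^{1-\lfloor t/\tau\rfloor}\}$, $\sum_{t\ge0}\|P^t\|\le3\tau$ and $|\lambda|^\tau\le1/(2e)$.*

*(b) We can write $P^t=(1-s(t))\Pi+Q_t$, where $0\le Q_t\le P^t$ entrywise and $\pi'Q_t=s(t)\pi'$. Also $s(t)\le2^{-\lfloor t/n\rfloor}$ and $\tau\le3n$.*

*Proof.* The operator $P^t-\Pi$ has norm at most $2\bar d(t)$ on $L^\infty$, and at most $2$ on $L^1(\pi)$. By interpolation, $\|P^t\|\le2\sqrt{\bar d(t)}$, and $\bar d(t)\le4^{-\lfloor t/\tau\rfloor}$. Moreover $P^t$ multiplies the oscillation of any function by at most $\bar d(t)$, so $|\lambda|^t\le\bar d(t)$.

The decomposition in (b) restates the definition of $s$. It gives $\bar d(t)\le s(t)$, and hence $\bar d(3n)\le1/8<1/(2e)$. ∎

We next compute $V$ exactly. The method is martingale approximation, as in [7], and the result is a stationary counterpart of the episodic decompositions in [8, 18]. Define
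$$g(i)=\mathbb E[\psi J_\beta(j)\mid i]=\mathbb E[\psi\delta\mid i],\qquad \bar g=\nabla_\beta\eta,\qquad h=\sum_{t\ge0}P^t(g-\bar g),$$
so that $h-Ph=g-\bar g$. Let $z_t=\sum_{k\ge1}\beta^k\psi_{t-k}$ be the eligibility trace. Its conditional mean (the expected trace of [15]) and its conditional variance are
$$m(i)=\mathbb E[z_0\mid i],\qquad w(i)=\mathbb E[(z_0-m(i))^2\mid i].$$

**Lemma 2** *Put $f=\psi J_\beta(j)-g(i)$, $\ \zeta=Dh+m(i)\delta$ and $V_0=\mathbb E[w(i)\delta^2]$. For every control variate $c$,*
$$\sigma^2(c)=\|g-\bar g\|^2+\|f-c\|^2,\qquad V(c)=V_0+\|f+\zeta-c\|^2. \tag{1}$$
*Furthermore, with $\Gamma_t=z_t\epsilon_t/\beta-h(X_t)$,*
$$\Big|\sqrt{T\operatorname{Var}\Delta_T(c)}-\sqrt{V(c)}\Big|\le 2\|\Gamma_0\|/\sqrt T. \tag{2}$$

*Proof.* The first identity holds because $f-c$ has mean zero given $i$.

From $z_{t+1}=\beta(z_t+\psi_t)$ and $\epsilon_t=\beta(\delta_t+\epsilon_{t+1})$ we get
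$$\psi_t\epsilon_{t+1}=z_t\delta_t+(z_{t+1}\epsilon_{t+1}-z_t\epsilon_t)/\beta .$$
Also $g(X_t)-\bar g=D_th+h(X_t)-h(X_{t+1})$. Therefore
$$\psi_tJ_{t+1}-c(W_t)-\bar g=\xi_t+\Gamma_{t+1}-\Gamma_t,\qquad \xi_t=(f-c)(W_t)+D_th+z_t\delta_t .$$
The $\xi_t$ are stationary martingale differences. Summing over $t$ gives $V(c)=\|\xi\|^2$ and (2).

Finally, $\xi=(f+\zeta-c)+(z_0-m(i))\delta$. The two parts are orthogonal, and the second has squared norm $V_0$, because $z_0$ and $W_0$ are independent given $i$. ∎

Since $f+\zeta$ is itself a control variate, $V_0$ is exactly the least variance that a control variate can achieve.

## 2 Baselines: A Lower Bound

A control variate sees only the current transition, so it cannot cancel the part of the trace that the state fails to predict. The following theorem shows that this part is large unless the chain is tuned to the discount factor. Define
$$\rho=\min_{i,j}\ (1-\beta^2)\sum_{t\ge0}\beta^{2t}\,\frac{P^t_{ij}}{\pi_j}.$$
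Let $\gamma$ be the smallest singular value, on mean-zero functions, of
$$M=(\beta I-P)(I-\beta P)^{-1}.$$

**Theorem 3** *For every control variate $c$,*
$$V(c)\ \ge\ V_0\ \ge\ \rho\,\gamma^2\,F\,\|\epsilon\|^2 .$$
*The two factors satisfy*
$$\gamma\ge\prod_\lambda\left|\frac{\beta-\lambda}{1-\beta\lambda}\right|,\qquad \rho\ge\prod_\lambda\frac{\beta^2(1-\lambda)}{1-\beta^2\lambda}>0,\qquad \rho\ge\frac{\beta^{2n}}2 .$$
*If $(1-\beta)\tau\le1/4$, then also $\gamma\ge1/5$ and $\rho\ge e^{-4(1-\beta)\tau|\mathcal S|}$.*

*Proof.* *Step 1: the variance of the trace.* Put $\tilde\psi=\psi+m(i)-m(j)/\beta$. Then
$$z_1-m(j)=\beta\,(z_0-m(i))+\beta\tilde\psi,$$
and the first term on the right has mean zero given $W_0$. Hence, for each state $k$,
$$\pi_kw(k)=\beta^2\sum_l\pi_lw(l)P_{lk}+\beta^2\,\mathbb E\big[\tilde\psi^2\mathbf 1\{j=k\}\big].$$
Iterating this identity gives
$$w(k)=\sum_{t\ge0}\beta^{2t+2}\,\mathbb E\left[\tilde\psi^2\,\frac{P^t_{jk}}{\pi_k}\right]\ge\rho\,\frac{\beta^2}{1-\beta^2}\,\|\tilde\psi\|^2 .$$
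It follows that $V_0\ge\rho\|\tilde\psi\|^2\|\epsilon\|^2$.

*Step 2: $\|\tilde\psi\|^2\ge\gamma^2F$.* The recursion for $z$ gives $m(j)/\beta=\mathbb E[\psi+m(i)\mid j]$. So $\tilde\psi$ is the residual of an orthogonal projection, and
$$\|\tilde\psi\|^2=\|\psi+m(i)\|^2-\|m\|^2/\beta^2=F-(\beta^{-2}-1)\|m\|^2. \tag{3}$$
The function $m$ has mean zero. Let $\varphi=(I-\beta P)^{-1}m$. Then
$$\langle m,\varphi\rangle=\beta\,\mathbb E[(\psi+m(i))\cdot\varphi(j)]=\beta\,\mathbb E[\psi\cdot D\varphi]+\beta\langle m,P\varphi\rangle .$$
Consequently
$$\|m\|^2=\langle m,\varphi-\beta P\varphi\rangle=\beta\,\mathbb E[\psi\cdot D\varphi]\le\beta\sqrt F\,\|D\varphi\| .$$
We now use the usual identity for a Möbius transform of a contraction [13]. Expanding the squares shows that, for any $\varphi$,
$$(1-\beta^2)\|D\varphi\|^2=\|(I-\beta P)\varphi\|^2-\|(\beta I-P)\varphi\|^2. \tag{4}$$
For our $\varphi$, the right side equals $\|m\|^2-\|Mm\|^2\le(1-\gamma^2)\|m\|^2$. Combining the last two displays gives $(\beta^{-2}-1)\|m\|^2\le(1-\gamma^2)F$. The claim follows from (3).

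*Step 3: bounds on $\gamma$.* By (4), every singular value of $M$ is at most $1$. Thus $\gamma\ge|\det M|$, which is the stated product.

If $(1-\beta)\tau\le1/4$, then $\beta^\tau\ge3/4$. Lemma 1 gives
$$\|(\beta I-P)^{-1}\|\le\sum_{t\ge0}\beta^{-t-1}\|P^t\|\le\tau\sum_{k\ge0}(4/3)^{k+1}\min\{1,2^{1-k}\}=\frac{20\tau}3 .$$
Since $M^{-1}=\beta I+(1-\beta^2)(\beta I-P)^{-1}$, we obtain $1/\gamma\le1+\frac{40}3(1-\beta)\tau\le5$.

*Step 4: bounds on $\rho$.* For $t\ge n$ we have $P^t\ge\Pi/2$, so $\rho\ge\beta^{2n}/2$.

Next let $L=I-P$ and $\alpha=\beta^{-2}-1$. Then
$$(1-\beta^2)\sum_{t\ge0}\beta^{2t}P^t=\alpha(\alpha I+L)^{-1}=\frac{\operatorname{adj}(\alpha I+L)}{\prod_\lambda(\alpha+1-\lambda)} .$$
As $\alpha\to0$ the middle expression tends to $\Pi$, so $\operatorname{adj}L=\Pi\prod_\lambda(1-\lambda)$. The matrix-forest theorem [3, Proposition 3] states that, for the Laplacian $L$ of a weighted digraph, each entry of $\operatorname{adj}(\alpha I+L)$ is a polynomial in $\alpha$ with nonnegative coefficients. Each entry is therefore at least its value at $\alpha=0$. This gives
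$$\rho\ge\prod_\lambda\Big(1+\frac{\alpha}{1-\lambda}\Big)^{-1},$$
which is the stated product. Its factors are positive or come in conjugate pairs.

If $(1-\beta)\tau\le1/4$, then $\beta\ge7/8$ and $\alpha\le3(1-\beta)$. By Lemma 1, $|1-\lambda|\ge(1-|\lambda|^\tau)/\tau\ge3/(4\tau)$. So $|1+\alpha/(1-\lambda)|\le e^{4(1-\beta)\tau}$ for each $\lambda$. ∎

If $\nabla_\beta\eta=\mathbb E[\psi\delta]$ is nonzero, then $F$ and $\|\epsilon\|$ are positive. In that case, **zero asymptotic variance is possible only if $\beta$ is an eigenvalue of $P$.** Proposition 5 shows that this exception does occur. For a fixed chain, both products tend to $1$ as $\beta\to1$, so the bound is asymptotic to the mean squared score times the variance of the return.

## 3 The Cost of the iid-Optimal Baseline

By (1), minimizing $\sigma^2$ fits $c$ to $f$, whereas minimizing $V$ fits $c$ to $f+\zeta$. We compare the size of $\zeta$ with the lower bound of Theorem 3.

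**Theorem 4** *Suppose that $(1-\beta)\tau\le1/4$, $F>0$ and $\|\epsilon\|>0$. For every linear space $\mathcal C$ of control variates,*
$$\mathcal R-1\le6400\,\kappa\,\frac{(\beta^{-n}-1)^2}{1-\beta}\qquad\text{and}\qquad \mathcal R-1\le3200\,\kappa\,\frac{e^{4(1-\beta)\tau|\mathcal S|}}{1-\beta}.$$

*Proof.* Let $\operatorname{proj}$ be the orthogonal projection onto $\mathcal C$. By (1), $c^*=\operatorname{proj}f$, and $V$ is minimized at $\operatorname{proj}(f+\zeta)$. Hence
$$V(c^*)-\min_{\mathcal C}V=\|\operatorname{proj}\zeta\|^2\le\|\zeta\|^2 .$$
We bound the two parts of $\zeta$ separately.

Since $g(i)=\mathbb E[\psi\delta\mid i]$, we have $\|g-\bar g\|\le B\|\delta\|$. Lemma 1(a) then gives
$$\|Dh\|^2=\|h\|^2-\|Ph\|^2\le2\|h\|\,\|h-Ph\|\le6\tau B^2\|\delta\|^2 .$$

Since $\mathbb E\psi=0$, Lemma 1(b) gives
$$\pi_k\,\big|\mathbb E[\psi_0\mid X_{t+1}=k]\big|=\big|\mathbb E[\psi\,P^t_{jk}]\big|=\big|\mathbb E[\psi\,(Q_t)_{jk}]\big|\le B\,s(t)\,\pi_k .$$
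Therefore $|m(k)|\le B\sum_{t\ge0}\beta^{t+1}s(t)\le2BH_n$ for every state $k$.

Now $n\ge\lceil\tau/3\rceil$ and $\beta^\tau\ge3/4$, so $H_n\ge\tau/4$. Also $H_n\ge\beta\ge7/8$. Thus $6\tau\le24H_n\le36H_n^2$, and $\|\zeta\|\le8BH_n\|\delta\|$. Dividing by the bound of Theorem 3, with $\gamma\ge1/5$, we get
$$\mathcal R-1\le\frac{1600\,\kappa\,H_n^2(1-\beta^2)}{\rho\,\beta^2}\le\frac{3200\,\kappa\,(1-\beta^n)^2}{(1-\beta)\,\rho}.$$
Substituting $\rho\ge\beta^{2n}/2$ and $\rho\ge e^{-4(1-\beta)\tau|\mathcal S|}$ gives the two claims. ∎

We have not optimized the constants. For $n\le1/(1-\beta)$, the first bound is of order $\kappa n^2(1-\beta)$. So the iid-optimal baseline is nearly optimal once the horizon $1/(1-\beta)$ is large compared with $\kappa n^2$. For larger $n$, the bound grows like $\beta^{-2n}$. The next section shows that both regimes are real.

## 4 Examples

In this section $K=1$, there are two controls, and transitions are deterministic given the control. The state is observed unless we say otherwise, and $\mathcal C$ consists of all baselines. We specify a policy by its probabilities and scores at each state. Any positive probabilities and mean-zero scores are realized by a logistic policy at $\theta=0$, and such a policy satisfies Assumption 1 of [5].

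### Zero Variance

The zero-variance example of [5] uses a critic, and has constant reward and zero gradient. The following example has a nonzero gradient and uses no control variate at all. It shows that the hypothesis $(1-\beta)\tau\le1/4$ in Theorem 4 cannot be relaxed to $(1-\beta)\tau\le3$.

**Proposition 5** *For every $\beta\in(0,1)$ there is a two-state MDP with $(1-\beta)\tau\le3$ and $\nabla_\beta\eta=1$, for which*
$$V(0)=0,\qquad \sigma^2(A^*)=0,\qquad V(A^*)=\frac{\beta^2}{1-\beta^2}.$$

*Proof.* The states are $\pm1$, the reward is $r(i)=i$, and the control is the next state. Take $\mu_u(i,\theta)\propto(1+\beta iu)e^{\theta u}$ at $\theta=0$. Then $\psi=j-\beta i$, $F=1-\beta^2$ and $\bar d(t)=\beta^t$. In particular $\tau\le\lceil2/(1-\beta)\rceil$.

Since $J_t=X_t+\beta J_{t+1}$, we have
$$\psi_tJ_{t+1}=1+X_{t+1}J_{t+1}-X_tJ_t .$$
The sum telescopes, so $\nabla_\beta\eta=1$ and $V(0)=0$.

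The value function is $J_\beta(i)=i/(1-\beta^2)$. The baseline $A^*(i)=-\beta i/(1-\beta^2)$ makes $\psi(J_\beta(j)-A^*(i))$ identically $1$, so it is iid-optimal. Using it adds to each term a martingale difference of variance $\beta^2/(1-\beta^2)$. ∎

### Winning Streaks

The next examples are built on the winning streak chain, which mixes quickly although its time reversal does not [10]. A long streak reveals the recent scores, so the state predicts the trace almost exactly.

**Theorem 6** *(a) Let $\beta\ge11/12$, $n\ge10$ and $\kappa\ge1$. There is an MDP with $n$ states, $\tau\le3$, separation time at most $n$, $B^2/F=\kappa$ and $\nabla_\beta\eta>0$, for which*
$$\mathcal R-1\ge\frac{\kappa}{10}\,\frac{(\beta^{-n}-1)^2}{1-\beta}.$$

*(b) Let $\tau_0\ge16$, $(1-\beta)\tau_0\le1/4$ and $N\ge1$. There is an MDP with $2N+4$ states, $\tau\le\tau_0$, $\kappa\le\tau_0/4$ and $\nabla_\beta\eta>0$, for which*
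$$\mathcal R\ge\frac{(1-\beta)^2}{64}\,e^{(1-\beta)\tau_0N/5}.$$

*(c) Each of these examples can be turned into a POMDP with the same $\mathcal R$ in which the zero baseline minimizes $V$. This at most doubles the number of states, and adds at most one to the mixing time.*

Part (a) matches the first bound of Theorem 4 up to a universal constant. Part (b) shows that the exponent in the second bound has the right order.

*Proof.* *The common part.* Both examples have a start state $0$, a state $\ell$ and a goal $\star$, and all their scores are nonzero. At $\ell$, a fair choice with scores $\pm1$ leads to $\star$ (score $+1$) or to $0$. The goal is entered only from $\ell$. At the goal there is a fair choice with scores $\pm1$, and both controls lead to $0$. The rewards are $r(\star)=1$, $r(\ell)=-\beta/2$, and zero elsewhere.

The Bellman equation is solved by $J_\beta=\mathbf 1_\star$. Hence
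$$\delta=f=\tfrac12\psi\,\mathbf 1\{i=\ell\},\qquad g=A^*=\tfrac12\mathbf 1_\ell,\qquad \bar g=\pi_\ell/2 .$$
A transition is determined by $i$ and a binary control. So every control variate has the form $\psi A(i)$, and (1) gives
$$\min_AV(A)=V_0=\pi_\ell w(\ell)/4,\qquad V(A^*)=V_0+\|\zeta\|^2 .$$
We have $h(\star)-h(0)=(h-Ph)(\star)=-\bar g$. Thus $\zeta=\frac12\psi\,(m(\ell)-\bar g)$ on the event $i=\ell$, and
$$V(A^*)-V_0\ge\frac{\pi_\ell}4\,(m(\ell)-\bar g)^2,\qquad \mathcal R-1\ge\frac{(m(\ell)-\bar g)^2}{w(\ell)}. \tag{5}$$

*(a)* Take states $0,1,\dots,\ell,\star$, with $\ell=n-2$, and identify $\star$ with $\ell+1$. At each state $k\le\ell$, one control advances to $k+1$ and has score $1$. The other returns to $0$. The probability of advancing is $p\le1/2$ at state $0$, and $1/2$ elsewhere. So the score for returning is $-p/(1-p)$ at state $0$, and $-1$ elsewhere.

Then $B=1$, and $\pi_k=\pi_0\,p\,2^{1-k}$ for $k\ge1$. The quantity $F=1-\pi_0+\pi_0p/(1-p)$ is continuous in $p$. It equals $1$ at $p=1/2$ and tends to $0$ with $p$. Choose $p$ so that $F=1/\kappa$.

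Every state moves to $0$ with probability at least $1/2$. Hence $\tau\le3$ and $\pi_0\ge1/2$. Also $P^n_{lk}=P^{n-k}_{l0}\pi_k/\pi_0\ge\pi_k/2$ for all states $l,k$, so the separation time is at most $n$.

If $X_0=k$, then $X_{-k}=0$ and the last $k$ scores equal $1$. So $z_0=H_k+\beta^kz_{-k}$, and by the Markov property
$$m(k)=H_k+\beta^km(0),\qquad w(\ell)=\beta^{2\ell}w(0)\le\beta^{2\ell}\,\frac{\|z\|^2}{\pi_0}\le\frac{2F\beta^{2\ell+2}}{1-\beta^2}.$$
Since $\sum_k\pi_km(k)=0$ and $\pi_k\le2^{-k}\pi_0$, we have
$$|m(0)|=\frac{\sum_k\pi_kH_k}{\sum_k\pi_k\beta^k}\le\sum_kk2^{-k}=2 .$$
For $\beta\ge11/12$ and $\ell\ge8$ we have $H_\ell\ge5$, and therefore
$$m(\ell)-\bar g\ge H_\ell-5/2\ge H_\ell/2. \tag{6}$$
Now (5) gives
$$\mathcal R-1\ge\frac{\kappa(1+\beta)}{8(1-\beta)}\,(\beta^{-\ell}-1)^2 .$$
By concavity, $1-\beta^\ell\ge(\ell/n)(1-\beta^n)$. Hence $\beta^{-\ell}-1\ge\beta^2(\ell/n)(\beta^{-n}-1)\ge\frac23(\beta^{-n}-1)$, and the claim follows.

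*(b)* Start from the chain in (a), with $\ell=2$ and $p=1/2$. Replace the edge from $0$ to $1$ by a corridor $a_1,b_1,\dots,a_N,b_N$, entered at $a_1$. Put
$$q=8/\tau_0\le1/2,\qquad x=e^{-(1-\beta)\tau_0N/10}.$$
From $a_k$ the chain moves to $0$ with probability $q$, and otherwise to $b_k$. From $b_k$ it moves to $a_{k+1}$ with probability $q$, and otherwise to $a_k$. Here $a_{N+1}$ means state $1$. In the corridor, the control of probability $q$ has score $x$, and the other has score $-xq/(1-q)$.

Every state $l$ has $P^2_{l0}\ge q/2$. So $\bar d(2k)\le e^{-kq/2}$, which gives $\tau\le2\lceil3.4/q\rceil\le\tau_0$. Also $B=1$ and $F\ge\pi_0\ge q/2$, so $\kappa\le\tau_0/4$.

Condition on $X_0=\ell$, and let $\Lambda$ be the time spent in the corridor since the last visit to $0$. The last score is $1$, and the $\Lambda$ scores before it are at most $x$ in size. Hence
$$|z_0-\beta|\le\frac{x+\beta^\Lambda}{1-\beta}.$$
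A passage through level $k$ that visits $a_k$ exactly $G$ times has probability $(1-q)^{2G-1}q$, and takes $2G$ steps. So under this conditioning, $\Lambda=2(G_1+\dots+G_N)$. The $G_k\ge1$ are independent and geometric, with parameter $q'=1-(1-q)^2\le2q$. It follows that
$$\mathbb E\big[\beta^{2\Lambda}\mid X_0=\ell\big]=\Big(1+\frac{\beta^{-4}-1}{q'}\Big)^{-N}\le\Big(1+\frac{(1-\beta)\tau_0}4\Big)^{-N}\le x^2 .$$
With $\omega=2x/(1-\beta)$, we conclude that $w(\ell)\le\omega^2$ and $|m(\ell)-\beta|\le\omega$.

Here $\bar g\le1/4$ and $\beta\ge63/64$. If $\omega\le1/4$, then (5) gives $\mathcal R\ge1/(16\omega^2)$. If $\omega>1/4$, the same bound holds because $\mathcal R\ge1$.

*(c)* Let $A^\circ$ minimize $V$. We absorb it into the reward by potential-based shaping [11]. Take $(X_{t-1},X_t)$ as the state and $X_t$ as the observation, with reward
$$r(X_t)-A^\circ(X_{t-1})+\beta A^\circ(X_t).$$
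The return $J_{t+1}$ becomes $J_{t+1}-A^\circ(X_t)$. So a baseline $A$ in the new problem has the same $V$ and the same $\sigma^2$ as $A+A^\circ$ in the old one.

Each state has at most two successors, so the number of states at most doubles. The new chain satisfies $\bar d_{\rm new}(t+1)\le\bar d(t)$. ∎

## 5 Sample Paths and iid Samples

Theorem 2 of [5] asserts that, for a bounded baseline $A$, the estimate with truncated returns has variance at most
$$\frac\Omega T\Big(\sigma^2(A)+\|\psi\epsilon_1\|^2\Big)+\Big(\frac\Omega T+1\Big)\frac{C\beta^T}{(1-\beta)^2}, \tag{7}$$
where $\Omega=O\big(\sqrt{|\mathcal S|}\,\tau\ln(eT)\big)$. The constant $C$ depends only on the bounds for the scores, rewards and baseline.

For averages of a function of the state, the dependence on $|\mathcal S|$ is known to be unnecessary [12]. For the term involving the noise in the return, the stated dependence turns out to be too weak.

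**Theorem 7** *(a) For every $T$ and every control variate $c$,*
$$T\operatorname{Var}\Delta_T(c)\le14\,\tau\,\sigma^2(c)+16\,n\,\|\psi\epsilon_1\|^2 .$$

*(b) There are MDPs with $\ell+2$ states, $\tau\le3$ and $n\le\ell+2$ such that, for $\beta=1-1/\ell$, $T=\ell^3$ and $\ell\to\infty$,*
$$T\operatorname{Var}\Delta_T(A^*)\ge\big(\tfrac1{64}-o(1)\big)\,\ell\,\Big(\sigma^2(A^*)+\|\psi\epsilon_1\|^2\Big).$$
*The same holds with truncated returns, and (7) fails for large $\ell$.*

Thus the factor $n$ in (a) has the right order. Part (b) concerns the conference statement only. The journal version [6] states the comparison in a different form, and we make no claim against it.

*Proof.* *(a)* Split the summand of $\Delta_T$ into $\psi_tJ_\beta(X_{t+1})-c(W_t)$ and $\psi_t\epsilon_{t+1}$. The first part has autocovariance at most $\|P^{t-1}\|\sigma^2(c)$ at lag $t\ge1$. By Lemma 1, its sum has variance at most $7\tau T\sigma^2(c)$.

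The sum of the second part is
$$\sum_{k\ge1}\ \delta_k\!\!\sum_{0\le t<\min(k,T)}\!\!\beta^{k-t}\psi_t ,$$
and the terms for different $k$ are orthogonal. Fix $t<l<k$, and put $d=l-t-1$. The joint law of $W_t$ and $(W_l,\dots,W_k)$ contains the factor $P^d(X_{t+1},X_l)$. Because $\mathbb E\psi_t=0$, replacing this factor by $Q_d(X_{t+1},X_l)$ leaves the integral of $(\psi_t\cdot\psi_l)\delta_k^2$ unchanged.

The new measure is dominated by the old one. Its marginal on $(W_l,\dots,W_k)$ is $s(d)$ times the old marginal. By Cauchy–Schwarz,
$$\big|\mathbb E[(\psi_t\cdot\psi_l)\,\delta_k^2]\big|\le\sqrt{s(d)}\ \|\psi_t\delta_k\|\,\|\psi_l\delta_k\| .$$
Lemma 1 gives $1+2\sum_{d\ge0}\sqrt{s(d)}\le8n$. So the $k$th term has second moment at most
$$8n\sum_{0\le t<\min(k,T)}\beta^{2(k-t)}\|\psi_t\delta_k\|^2 .$$
Summing over $k$ gives $8nT\|\psi\epsilon_1\|^2$. The variance of a sum of two parts is at most twice the sum of their variances, which proves (a).

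*(b)* Use the MDP of Theorem 6(a) with $p=1/2$ and $\ell\ge12$. Then $|\psi|=1$ and $\pi_\ell\ge2^{-\ell-1}$. The rewards and $A^*$ are bounded by $1$, and the logistic scores are bounded by $2$ for all $\theta$. We have
$$\sigma^2(A^*)=\|g-\bar g\|^2\le\pi_\ell/4,\qquad \|\psi\epsilon_1\|^2=\|\epsilon\|^2\le\ell\pi_\ell/4 ,$$
so the sum of these two quantities is at most $\ell\pi_\ell$. On the other hand $H_\ell\ge\ell/2$, so (5) and (6) give
$$V(A^*)\ge\ell^2\pi_\ell/64 .$$

It remains to pass to finite $T$. Since $|z_0|/\beta\le\ell$ and $\|h\|\le9\|g-\bar g\|$, we have $\|\Gamma_0\|=O(\ell^{3/2}\sqrt{\pi_\ell})$. The error in (2) is therefore $O(\sqrt{\pi_\ell})$, which is $o(\sqrt{V(A^*)})$. This proves the displayed inequality.

Finally, $\beta^T\le e^{-\ell^2}$. So the effect of truncation and the last term of (7) are both negligible compared with $\pi_\ell/T$. Hence (7) would require $\Omega\ge(\frac1{64}-o(1))\ell$, whereas it allows only $\Omega=O(\sqrt\ell\,\ln\ell)$. ∎
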